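# Softmax Self-Attention Stacks Freely: A Faithful Free Monad and Its Sharp Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

O'Neill (2025) describes the linear parts of self-attention as a parametric 1-morphism in $\mathsf{Para}(\mathsf{Vect})$, and stacking as the free monad on an associated endofunctor. We extend this description to softmax attention with many heads, masks, normalisation, feedforward terms and variable sequence length. We then prove that the free monad acts *faithfully*. Under an explicit nondegeneracy condition, composites of depth at most $L\ge3$ satisfy no linear relation on sequences of length $2L-1$. This length is optimal when the width is at least $2L-1$. In particular, softmax attention layers generate a free Lie algebra. Freeness fails at every bounded context length, and it fails for unmasked linear attention even when all lengths are used. We also prove that distinct stacks of complete pre-norm transformer blocks are linearly independent functions, provided each block has a head of its own.

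## 1 Introduction

A transformer is built by stacking layers of one kind (Vaswani et al., 2017), so an algebraic account of the architecture should say what structure stacking generates. O'Neill (2025, Theorems 3.1 and 3.2) proposes an answer for the query, key and value projections. These form a parametric 1-morphism, the morphism induces an endofunctor $F$, and stacking builds the free monad on $F$. Softmax, normalisation and variable sequence length are left open.

A second question is also left open. The universal property of a free monad concerns formal words in the layers. It does not say whether those words satisfy relations once they are evaluated on data. For linear layers they satisfy many, because all composites lie in a finite-dimensional matrix algebra. To identify stacking with the free monad, one must prove that evaluation is injective.

We address both questions. Our results are as follows.

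1. **Softmax Attention as a Parametric Endofunctor.** Acting on functions of the residual stream, nonlinear attention layers form a 1-morphism of $\mathsf{Para}(\mathsf{Vect})$. Its composites are the multilinear interaction terms of residual networks. Linear layers are a special case (Theorem 3.1).
2. **Faithfulness at a Sharp Context Length.** If keys can detect what the layers write, the monad generated by stacking is the free monad. At depth $L\ge3$, $2L-1$ tokens suffice (Theorem 3.2), and $2L-2$ do not in general (Theorem 4.1).
3. **Limits of Freeness.** Freeness fails for bounded contexts and for layers that communicate through finitely many pooled features (Theorem 4.2). For unrestricted value matrices and unnormalised tokens, we determine exactly when it holds in width at least three (Theorem 4.3).
4. **Independence of Complete Stacks.** The stacks of depth at most $L$ formed from a library of pre-norm blocks, each with a head of its own, are linearly independent on $L+2$ tokens (Theorem 5.1). This result concerns the full nonlinear maps.

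The first item is a formal construction from classical ingredients. The main work lies in the second and fourth.

## 2 Background

### 2.1 Category Theory Preliminaries

We write $\mathsf{Vect}$ for the category of all real vector spaces. A 1-morphism $W\to W'$ of $\mathsf{Para}(\mathsf{Vect})$ is a vector space $P$ together with a linear map $a:P\otimes W\to W'$. The composite of $(P,a)$ followed by $(Q,b)$ is $(Q\otimes P,\ b\circ(\mathrm{id}_Q\otimes a))$.

A *free monad* on an endofunctor $F$ is a monad $\mathrm{Free}(F)$ with a natural transformation $F\Rightarrow\mathrm{Free}(F)$, such that every natural transformation from $F$ to a monad extends uniquely to a monad morphism. Every unital associative algebra $\mathcal D$ defines a monad $\mathcal D\otimes-$. We use the tensor algebra and its truncations,
$$T(P)=\bigoplus_{\ell\ge0}P^{\otimes \ell},\qquad T_{\le L}(P)=\bigoplus_{\ell\le L}P^{\otimes \ell}.$$

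### 2.2 Self-Attention Mechanisms

Tokens lie in a connected open set $\Omega\subseteq\mathbb R^d$ and are read through a real-analytic map $\nu:\Omega\to\mathbb R^d$. We call $\nu$ *regular* if $\Omega=\mathbb R^d$, $\nu(0)=0$, and the Jacobian $J=\nu'(0)$ is invertible. The identity is regular. So is RMS normalisation,
$$\nu_\varepsilon(x)=\frac{x}{\sqrt{\varepsilon+|x|^2/d}},\qquad\varepsilon>0 .$$

For each length $n$, fix a mask with $\{1,\dots,i\}\subseteq M(i)\subseteq\{1,\dots,n\}$. This covers causal, prefix and bidirectional attention. For $X=(x_1,\dots,x_n)$, put $y_j=\nu(x_j)$ and
$$m_A(X)_i=\frac{\sum_{j\in M(i)}e^{y_i^\top Ay_j}\,y_j}{\sum_{j\in M(i)}e^{y_i^\top Ay_j}} .$$
A head with *score matrix* $A=W_Q^\top W_K/\sqrt{d_k}$ and *value matrix* $V=W_OW_V$ outputs $Vm_A(X)_i$ at position $i$. Additive positional encodings translate the input and do not affect linear independence.

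**Definition 2.1 (Layer Family).** A *layer family* consists of a vector space $P$, a set $\mathcal S$ of $d\times d$ matrices, and maps
$$f_p(X)_i=\sum_{A\in\mathcal S}V_A(p)\,m_A(X)_i+g_p(x_i),\qquad p\in P .$$
The matrices $V_A(p)$ and the real-analytic maps $g_p:\Omega\to\mathbb R^d$ depend linearly on $p$. For each $p$, only finitely many $V_A(p)$ are nonzero.

Any collection of multi-head layers with analytic feedforward terms gives a layer family, by taking one basis vector of $P$ for each layer.

### 2.3 Related Work

**Categorical approaches.** Parametric morphisms are a standard language for learning systems (Cruttwell et al., 2022). Gavranović (2024) treats transformers as parametric smooth maps and asks whether they have a universal property. Khatri et al. (2024) compare attention mechanisms using string diagrams. We keep the tensor-product setting of O'Neill (2025). Linearising a map through its action on functions goes back to Koopman (1931), and the resulting iterated derivatives are the coefficients of the Chen–Fliess series (Fliess, 1981).

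**Identifiability.** Independence of the heads within one layer is known (Tran et al., 2024), and three tokens suffice (Kim and Kim, 2026). This is essentially the depth-one case of Theorem 3.2. Henry et al. (2025) and Konda (2026a) study when two deep attention networks compute the same function.

The work closest to ours in method is Konda (2026b), on the identifiability of LLaMA-style decoders. It treats exponentials of scores as independent coordinates, takes residues along partition functions, and expands at large input norm through second order. We use all three ideas, as well as its notion of an anchor head. Our problem requires all orders, since a linear combination of many stacks can cancel to arbitrarily high order. Our results do not subsume that paper, which also handles unknown embeddings and rotary positions.

**Vector fields.** Finitely many vector fields on a finite-dimensional space generate a Lie algebra of subexponential growth (see Kirillov et al., 1990). Theorem 4.2 extends the underlying count. Glückstad et al. (2025) prove independence of iterated vector fields up to order $L$ for random nested-exponential fields in dimension at least $L-1$, and use it to recover path signatures. They assign distinct coordinates to the edges of a tree, much as we assign distinct tokens to layers.

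For attention, Agrachev and Letrouit (2024) and Marcotte and Bruna (2026) use Lie brackets to study controllability and interpolation. Gai et al. (2026) determine the Lie algebra generated by unnormalised linear attention, which has polynomial growth. We know of no earlier proof that softmax layers generate a free Lie algebra, and no earlier sharp context length for their composites at every depth.

## 3 Softmax Self-Attention as a Parametric 1-Morphism

### 3.1 Self-Attention Acting on Observables

An *observable* is a smooth function of a sequence of any length. Observables form the vector space $\mathcal O=\prod_{n\ge1}C^\infty(\Omega^n)$. A layer acts on them by differentiation along its residual update:
$$(D_p\varphi)(X)=\frac{d}{dt}\Big|_{t=0}\varphi\bigl(X+tf_p(X)\bigr).$$
This is bilinear in $(p,\varphi)$, although $f_p$ is nonlinear in $X$. It retains the whole layer, since applying $D_p$ to the coordinate functions returns $f_p$.

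**Theorem 3.1 (Softmax Attention as a Parametric Endofunctor).** *For every layer family, $\mathsf{att}(p\otimes\varphi)=D_p\varphi$ defines a 1-morphism $(P,\mathsf{att}):\mathcal O\to\mathcal O$ in $\mathsf{Para}(\mathsf{Vect})$. Moreover:*

1. *Its $L$-fold composite sends $p_1\otimes\dots\otimes p_L\otimes\varphi$ to*
$$D_{p_1}\cdots D_{p_L}\varphi=\partial_{t_1}\cdots\partial_{t_L}\big|_{t=0}\ \varphi\circ(\mathrm{id}+t_Lf_{p_L})\circ\dots\circ(\mathrm{id}+t_1f_{p_1}).$$
2. *If the layers and $\varphi$ are linear, this equals $\varphi\circ f_{p_L}\circ\dots\circ f_{p_1}$.*
3. *The map $\mathsf{att}$ is an algebra for the endofunctor $F=P\otimes-$, and $\mathrm{Free}(F)=\bigoplus_{\ell\ge0}F^\ell=T(P)\otimes-$.*

The proof is in Appendix A.

**Remark 3.1 (The Linear Case).** Take $\mathcal S=\varnothing$ and $g_p(x)=(W_Qx,W_Kx,W_Vx)$, padding with zeros to a common width. On linear observables, $\mathsf{att}$ is then the transpose of O'Neill's morphism. We have made two repairs to the original statements. The triple is linear as a map into a direct sum, but not into a tensor product. The free monad is the coproduct of the iterates, which requires infinite-dimensional spaces, rather than the colimit of a chain $\mathrm{id}\to F\to F^2\to\cdots$.

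### 3.2 From the Endofunctor to a Faithful Free Monad

Let $\mathcal D$ be the unital algebra of operators on $\mathcal O$ generated by the $D_p$. We call $\mathcal D\otimes-$ the *stacking monad*. The assignment $p\mapsto D_p$ extends to a surjective algebra map $T(P)\to\mathcal D$, written $\omega\mapsto D_\omega$. The family *stacks freely* if the resulting monad morphism
$$\mathrm{Free}(F)\longrightarrow\mathcal D\otimes-$$
is an isomorphism.

We will prove the stronger statement that outputs alone determine $\omega$. Applying $D_\omega$ to the coordinates of a length-$n$ sequence gives the *circuit*
$$C_n(\omega)=D_\omega(\mathrm{id}):\Omega^n\to(\mathbb R^d)^n .$$
The circuit of $p_1\otimes\dots\otimes p_L$ is the term of a residual network in which each of the $L$ layers takes part exactly once. It includes all the query, key and value compositions of Elhage et al. (2021).

**Definition 3.1 (Key-Visibility).** A layer family is *key-visible* if $\nu$ is regular, $\mathcal S\neq\varnothing$, and for every $B\in\mathcal S$ and nonzero $p\in P$ there is an $A\in\mathcal S$ with $BJV_A(p)\ne0$.

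There are two basic examples.

- Let $P_{\mathcal S}=\bigoplus_{A\in\mathcal S}\mathbb R^{d\times d}$, with $V_A$ the projections and $g_p=0$. This family is key-visible whenever $\mathcal S$ consists of invertible matrices. For $\mathcal S=\mathrm{GL}_d$, it contains every attention layer with invertible score matrices and any number of heads.
- Take finitely many layers with arbitrary analytic feedforward terms. Suppose their heads have pairwise distinct score matrices, and $BJV\ne0$ for every score matrix $B$ and value matrix $V$ that occur. These layers span a key-visible family. The conditions hold for almost all weights, even with head dimension one.

**Theorem 3.2 (Stacking Is Free).** *Let a layer family be key-visible, let $L\ge1$, and let*
$$n\ge\max\{2L-1,\ L+2\}.$$
*Then $C_n$ is injective on $T_{\le L}(P)$, even if only the last output token is observed. Consequently the family stacks freely, and the operators $D_p$ generate the free Lie algebra on $P$.*

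For $L\ge3$ the bound is $2L-1$. It does not depend on the width, the number of heads or $\dim P$.

The proof is in Appendices B and C. A circuit of depth $L$ has poles of total order at most $2L-1$ in the softmax denominators. One of these highest poles arises only from chains in which each head feeds the keys of the next. We isolate a single chain and read the tensor $\omega$ from it.

## 4 Equivariance and the Limits of Freeness

Orthogonal equivariance shows that the length in Theorem 3.2 cannot be reduced for any $L\ge3$.

**Theorem 4.1 (Sharpness).** *Let $L\ge2$ and $d\ge2L-1$, and let $\nu$ be the identity or $\nu_\varepsilon$ with $\varepsilon>0$. In the key-visible family $P=P_{\{I\}}$, there is a nonzero $\omega\in P^{\otimes L}$ with $C_n(\omega)=0$ for all $n\le2L-2$.*

*Proof.* Put $m=2L-1$ and fix a position $i$. Define
$$\phi_X(u_1,w_1,\dots,u_{L-1},w_{L-1},w_L)=D_{u_1w_1^\top}\cdots D_{u_{L-1}w_{L-1}^\top}\bigl(w_L^\top m_I(X)_i\bigr).$$
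This is multilinear in its $m$ vector arguments. Let $\alpha_X$ be its signed sum over all permutations of those arguments. For orthogonal $O$ we have $m_I(OX)=Om_I(X)$. Hence $\alpha_X$ is unchanged when $O$ is applied to all tokens and all arguments.

Suppose $n<m$. Extend an orthonormal basis of the span of the tokens to one of $\mathbb R^d$. Any $m$ distinct basis vectors include one that is orthogonal to every token. Reflection in that vector negates it, and fixes $X$ and the other basis vectors. So $\alpha_X$ vanishes on these $m$ vectors, and therefore $\alpha_X=0$.

Now let $e_1,\dots,e_d$ be the standard basis and set
$$\omega=\sum_{\sigma\in S_m}\operatorname{sgn}(\sigma)\,(e_{\sigma(1)}e_{\sigma(2)}^\top)\otimes\dots\otimes(e_{\sigma(m-2)}e_{\sigma(m-1)}^\top)\otimes(e_1e_{\sigma(m)}^\top).$$
The summands are distinct basis tensors up to sign, so $\omega\ne0$. But $C_n(\omega)(X)_i=\alpha_X(e_1,\dots,e_m)\,e_1=0$. ∎

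Next consider layers whose tokens communicate through finitely many sums:
$$f(X)_i=G\Bigl(x_i,\ \sum_{j=1}^n\psi(x_j)\Bigr),\qquad \psi:\Omega\to\mathbb R^r, \tag{1}$$
with $G$ and $\psi$ smooth. These include linear projections, feedforward layers, mean pooling, and unmasked linear attention with any smooth finite-dimensional feature map.

**Theorem 4.2 (Finite Pooling and Bounded Contexts Are Not Free).** *For every $d\ge1$ and $r\ge0$, there is a nonzero Lie polynomial in two variables that vanishes, at every length, on every pair of vector fields of the form (1) with a common $\psi$. In particular, for any layer family with $\dim P\ge2$ and any $N$, some nonzero $\omega\in T(P)$ acts as zero at all lengths $n\le N$.*

When value matrices are unrestricted, key-visibility is also necessary.

**Theorem 4.3 (Exact Criterion).** *Let $d\ge3$, $\nu=\mathrm{id}$ and $\mathcal S\ne\varnothing$. Then $P_{\mathcal S}$ stacks freely if and only if every matrix in $\mathcal S$ is invertible.*

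Both theorems are proved in Appendix D.

## 5 From Circuits to Complete Transformer Stacks

Circuits are Taylor coefficients of networks. For pre-norm transformers, their independence passes to the networks themselves.

Let $d\ge2$ and $\nu=\nu_\varepsilon$ with $\varepsilon>0$. A *library* is a list of blocks $B_1,\dots,B_H$ of the form
$$\tilde x_i=x_i+\sum_AV_{h,A}\,m_A(X)_i,\qquad B_h(X)_i=\tilde x_i+G_h(\nu_\varepsilon(\tilde x_i)).$$
The sums are finite. Each $G_h:\mathbb R^d\to\mathbb R^d$ is real analytic, for example a GELU or SwiGLU network. The library is *anchored* if each $h$ has a nonzero score matrix $A^{(h)}$ such that $V_{h',A^{(h)}}\ne0$ exactly when $h'=h$. This holds for almost all weights.

For a word $w=h_1\cdots h_\ell$, with repetitions allowed, write $B_w=B_{h_\ell}\circ\dots\circ B_{h_1}$. The empty word gives the identity.

**Theorem 5.1 (Complete Stacks Are Linearly Independent).** *For an anchored library and $n\ge L+2$, the functions $X\mapsto B_w(X)_n$ with $|w|\le L$ are linearly independent on $(\mathbb R^d)^n$.*

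Categorically, $e_h\otimes\varphi\mapsto\varphi\circ B_h$ is a 1-morphism $\mathcal O\to\mathcal O$ with parameter space $\mathbb R^H$. Its composites act by precomposition with the actual nonlinear stacks. Theorem 5.1 shows that the free monad on $\mathbb R^H\otimes-$ acts faithfully here too. No stack equals a weighted ensemble of other stacks from the library at all lengths.

There is also a version for continuous depth. Put $f_h(X)_i=\sum_AV_{h,A}m_A(X)_i+G_h(y_i)$. A *schedule* is a bounded measurable map $a:[0,1]\to\mathbb R^H$ with $\sum_ha_h=1$. Let $\Phi_a$ be the time-one map of $\dot X=\sum_ha_h(s)f_h(X)$. It exists because the fields are smooth and bounded.

**Corollary 5.2 (Continuous Depth).** *For an anchored library, if $\Phi_a=\Phi_b$ at every length, then $a=b$ almost everywhere.*

Appendix E proves both statements.

## 6 Discussion

The free monad on $P\otimes-$ exists for any parameter space, so its existence says little about attention. Faithfulness does distinguish between architectures. It holds for key-visible softmax layers of fixed width, and it fails for linear projections, feedforward layers and unmasked linear attention. Softmax supplies a separate denominator at each token, and longer contexts supply enough of them to separate deeper composites.

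**Scope and Future Directions.** Our statements concern exact equality on real-valued inputs and give no approximation bounds. We have not treated rotary positions or query and key biases. The length $2L-1$ is optimal as a bound for all key-visible families, but the extremal example needs $d\ge2L-1$. At fixed width, Theorem 4.2 shows that the required length still tends to infinity when $\dim P\ge2$. Its rate of growth remains open.

## References

- A. Agrachev and C. Letrouit. Generic controllability of equivariant systems and applications to particle systems and neural networks. arXiv:2404.08289, 2024.
- M. Barr. Coequalizers and free triples. *Math. Z.* 116, 1970.
- G. Cruttwell, B. Gavranović, N. Ghani, P. Wilson and F. Zanasi. Categorical foundations of gradient-based learning. *ESOP*, 2022.
- N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.
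- M. Fliess. Fonctionnelles causales non linéaires et indéterminées non commutatives. *Bull. Soc. Math. France* 109, 1981.
- K. Gai, X. Li and S. Zhang. Lie generation and optimal-depth representation for unnormalized linear attention. arXiv:2612.06913, 2026.
- B. Gavranović. Fundamental components of deep learning: A category-theoretic approach. arXiv:2403.13001, 2024.
- M. Glückstad, N. Muça Cirone and J. Teichmann. Signature reconstruction from randomized signatures. arXiv:2502.03163, 2025.
- N. Henry, G. L. Marchetti and K. Kohn. Geometry of lightning self-attention: Identifiability and dimension. *ICLR*, 2025.
- N. Khatri, T. Laakkonen, J. Liu and V. Wang-Maścianica. On the anatomy of attention. arXiv:2407.02423, 2024.
- S. Kim and I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.
- A. Kirillov, M. Kontsevich and A. Molev. Algebras of intermediate growth. *Selecta Math. Soviet.* 9, 1990.
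- E. Kolchin. Algebraic groups and algebraic dependence. *Amer. J. Math.* 90, 1968.
- P. V. Konda. The identifiability and observability of deep normalized attention. arXiv:2610.09620, 2026a.
- P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026b.
- B. Koopman. Hamiltonian systems and transformation in Hilbert space. *PNAS* 17, 1931.
- S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.
- C. O'Neill. Self-attention as a parametric endofunctor: A categorical framework for transformer architectures. arXiv:2501.02931, 2025.
- C. Reutenauer. *Free Lie Algebras*. Oxford University Press, 1993.
- V.-H. Tran et al. Equivariant neural functional networks for transformers. arXiv:2410.04209, 2024.
- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

## A Proof of Softmax Attention as a Parametric Endofunctor

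*Proof of Theorem 3.1.* Bilinearity of $D_p\varphi$ gives the linear map $\mathsf{att}$. By the definition of composition, its $L$-fold composite is $D_{p_1}\cdots D_{p_L}\varphi$. In the formula of part 1, differentiating in $t_L$ at zero removes the last layer and replaces $\varphi$ by $D_{p_L}\varphi$. Induction proves part 1. Part 2 follows because $D_p\varphi=\varphi\circ f_p$ for linear $\varphi$.

Part 3 is the standard construction from free algebras (Barr, 1970). Write $TW=T(P)\otimes W$. An $F$-algebra is the same as a $T(P)$-module, so $TW$ is the free $F$-algebra on $W$.

Let $(M,\eta,\mu)$ be a monad and $\iota:F\Rightarrow M$ a natural transformation. Then $\mu_W\circ\iota_{MW}$ makes $MW$ an $F$-algebra, and all maps $Mu$ and $\mu_W$ are $F$-algebra maps. Let $\Psi_W:TW\to MW$ be the unique $F$-algebra map extending $\eta_W$. Naturality and multiplicativity of $\Psi$ each equate two algebra maps out of a free algebra that agree on generators, so both hold. On $FW$, the map $\Psi_W$ is $\mu_W\circ M\eta_W\circ\iota_W=\iota_W$. Conversely, any monad morphism extending $\iota$ consists of $F$-algebra maps extending $\eta$, so it equals $\Psi$. ∎

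## B Isolating a Chain of Key Compositions

Call $\nu$ *admissible* if the functions $x\mapsto e^{\xi^\top\nu(x)}$, for $\xi\in\mathbb R^d$, are linearly independent on $\Omega$. A regular map is admissible because its image contains an open set.

From now on, given $L\ge1$ and $n\ge L+2$, we label the positions in order as
$$L-n+1,\ \dots,\ -1,\ 0,\ 1,\ \dots,\ L .$$
The last position is $L$, and there are $n-L-1\ge1$ negative positions.

**Proposition B.1.** *Take a layer family with admissible $\nu$, and let $n\ge L+2$. Let $\omega\in T_{\le L}(P)$ have degree-$L$ component $\omega_L$, and suppose that the last token of $C_n(\omega)$ vanishes identically.*

*Choose nonzero $A_1,\dots,A_L\in\mathcal S$. For each $l\in\{1,\dots,L\}$, choose a position $k(l)\neq0$ that is either negative or equal to $l-1$, and put $v_l=y_{k(l)}-y_0$. Then, for every $X\in\Omega^n$, the linear map*
$$p_1\otimes\dots\otimes p_L\ \longmapsto\ V_{A_L}(p_L)\,v_L\ \prod_{l=1}^{L-1}\Bigl(y_{l+1}^\top A_{l+1}\,\nu'(x_l)\,V_{A_l}(p_l)\,v_l\Bigr) \tag{2}$$
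*vanishes on $\omega_L$.*

### B.1 Independence of the Exponentials

Let $\mathcal B$ be the algebra of functions on $\Omega^n$ generated by the real-analytic functions of a single token. Let $\Gamma$ be the real vector space of forms
$$\gamma=\sum_{j>k}y_j^\top G_{jk}\,y_k,\qquad G_{jk}\in\mathbb R^{d\times d}.$$
We regard $e^\gamma$ as a function of $X$ through $y_j=\nu(x_j)$.

**Lemma B.2.** *If $\nu$ is admissible, the functions $e^\gamma$, for $\gamma\in\Gamma$, are linearly independent over $\mathcal B$.*

*Proof.* We begin with the usual differential-field argument (compare Kolchin, 1968). The fraction field $\mathcal K$ of $\mathcal B$ is a field of meromorphic functions on $\Omega^n$, closed under partial derivatives. Take a shortest nontrivial relation over $\mathcal K$. After division by one of its terms it reads
$$1+\sum_{\gamma\ne0}c_\gamma e^\gamma=0 .$$
Any partial derivative gives a shorter relation, with coefficients $\partial c_\gamma+c_\gamma\partial\gamma\in\mathcal K$. These coefficients must vanish, so each $c_\gamma e^\gamma$ is constant. Thus $be^\gamma=a$ for some $\gamma\ne0$ and $a,b\in\mathcal B$ with $b\ne0$.

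Choose a position $j$ that occurs in $\gamma$, and let $X'$ denote the other tokens. Write
$$\gamma=\xi(X')^\top\nu(x_j)+\gamma'(X').$$
Admissibility implies that no nonzero linear functional of $\nu$ is constant. So the analytic map $\xi$ is nonconstant, and it takes uncountably many values on the nonempty open set where $b(\cdot,X')\not\equiv0$.

The functions $a(\cdot,X')$ and $b(\cdot,X')$ all lie in one finite-dimensional space of functions of $x_j$. Hence one finitely generated field over $\mathbb R$ contains $e^{\xi^\top\nu}$ for uncountably many vectors $\xi$. Among these vectors is an infinite $\mathbb Q$-linearly independent set. By admissibility, the corresponding exponentials are algebraically independent. This is impossible in a finitely generated field. ∎

Let $\mathcal R=\bigoplus_\gamma\mathcal Be^\gamma$. This ring is closed under partial derivatives. By Lemma B.2, every $X\in\Omega^n$ and every real-linear map $\lambda:\Gamma\to\mathbb C$ define a ring homomorphism
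$$\mathrm{ev}_{X,\lambda}:\mathcal R\to\mathbb C,\qquad \sum_\gamma b_\gamma e^\gamma\mapsto\sum_\gamma b_\gamma(X)\,e^{\lambda(\gamma)} .$$

### B.2 Proof of Proposition B.1

Restricting $P$ to a finite-dimensional subspace, we may assume that $\mathcal S$ is finite and contains the $A_l$. A *site* is a pair $(A,j)$ of a matrix in $\mathcal S$ and a position. Put $E^A_{jk}=e^{y_j^\top Ay_k}$ if $k\in M(j)$, and $E^A_{jk}=0$ otherwise. Define
$$Z_{(A,j)}=\sum_kE^A_{jk},\qquad N_{(A,j)}=\sum_kE^A_{jk}\,y_k .$$
All entries lie in $\mathcal R$, and the diagonal terms $E^A_{jj}$ lie in $\mathcal B$. Write $a_l=(A_l,l)$ for the $L$ chosen sites.

**Step 1: The highest poles.** Introduce an indeterminate $\zeta_a$ for each site, standing for $1/Z_a$. Extend each partial derivative to $\mathcal R[\zeta]$ by $\partial\zeta_a=-\zeta_a^2\,\partial Z_a$. Then $D_p$ lifts to the derivation
$$\sum_j\Bigl\langle\sum_AV_A(p)N_{(A,j)}\zeta_{(A,j)}+g_p(x_j),\ \nabla_{x_j}\Bigr\rangle .$$
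It raises the degree in $\zeta$ by at most two. The part that raises it by exactly two is the $\mathcal R$-linear derivation $\delta_p$ given by
$$\delta_p\zeta_b=-\sum_a\kappa_p(b,a)\,\zeta_b^2\zeta_a,\qquad \kappa_p\bigl(b,(A,j)\bigr)=\bigl\langle\nabla_{x_j}Z_b,\ V_A(p)N_{(A,j)}\bigr\rangle .$$
For distinct positions $k\ne j$, direct differentiation gives
$$\kappa_p\bigl((B,k),(A,j)\bigr)=E^B_{kj}\ y_k^\top B\,\nu'(x_j)\,V_A(p)\,N_{(A,j)}. \tag{3}$$

The last token of $C_n(\omega)$ therefore lifts to a vector $U\in\mathcal R[\zeta]^d$ of degree at most $2L-1$. Its component of degree $2L-1$ is the image of $\omega_L$ under
$$p_1\otimes\dots\otimes p_L\mapsto\delta_{p_1}\cdots\delta_{p_{L-1}}\sum_AV_A(p_L)N_{(A,L)}\zeta_{(A,L)} .$$

Let $R\in\mathcal R^d$ be the coefficient of $\zeta_{a_1}\zeta_{a_2}^2\cdots\zeta_{a_L}^2$ in $U$. Each application of a $\delta$ selects a site $b$ already present, called the parent, and multiplies the monomial by $\zeta_b\zeta_a$ for some site $a$. To reach our monomial, we must start from $a_L$ and introduce a new site at each of the $L-1$ steps. The final exponent of a site is then one plus the number of times it was a parent.

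Thus $a_1$ is never a parent, and each other site is a parent exactly once. At each step the parent must be the newest site, since all earlier sites have already been used. It follows that $R$ is the image of $\omega_L$ under
$$p_1\otimes\dots\otimes p_L\mapsto(-1)^{L-1}V_{A_L}(p_L)N_{a_L}\sum_\sigma\prod_{l=1}^{L-1}\kappa_{p_l}\bigl(a_{\sigma(l+1)},a_{\sigma(l)}\bigr), \tag{4}$$
where $\sigma$ ranges over the permutations of $\{1,\dots,L\}$ that fix $1$ and $L$.

**Step 2: Making exactly the chosen denominators vanish.** Let $\Gamma'\subset\Gamma$ consist of the forms that do not involve $y_0$. Fix any $X\in\Omega^n$ and any linear map $\lambda':\Gamma'\to\mathbb R$. We extend $\lambda'$ to $\lambda:\Gamma\to\mathbb C$ by prescribing it on the forms $y_j^\top Gy_0$. Under any extension, each unmasked $E^A_{jk}$ with $j,k\ne0$ evaluates to a positive number.

For $1\le l\le L$, let $c_{lk}>0$ be the value of $E^{A_l}_{lk}$ for $k\in M(l)\setminus\{0\}$, and let $Y_l=\sum_kc_{lk}$. This sum has at least two terms, from $k=-1$ and $k=l$. Choose a real linear functional $\beta_l$ on matrices such that $\beta_l(A_l)=1$, and $\beta_l(A)\notin\mathbb Z$ for each $A\in\mathcal S$ that is not a multiple of $A_l$. Set
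$$\lambda(y_l^\top Gy_0)=\tau_l\,\beta_l(G),\qquad\tau_l=\log Y_l+\pi\sqrt{-1}.$$
There are three cases for the value of $Z_{(A,l)}$.

- If $A=A_l$, it is $Y_l+e^{\tau_l}=0$.
- If $A$ is not a multiple of $A_l$, it is not real.
- If $A=\rho A_l$ with $\rho\ne1$, it is $\sum_kc_{lk}^\rho+e^{\rho\tau_l}$. The last term has modulus $Y_l^\rho$. The numbers $c_{lk}/Y_l$ lie in $(0,1)$ and sum to one, so $\sum_kc_{lk}^\rho\ne Y_l^\rho$. The value is therefore nonzero.

Set $\lambda(y_j^\top Gy_0)=0$ for $j<-1$, and $\lambda(y_{-1}^\top Gy_0)=\theta(G)$ for a real linear functional $\theta$. Every denominator at a negative position then has a positive value. For $A\ne0$, the value of $Z_{(A,0)}$ is $e^{\theta(A^\top)}$ plus a number independent of $\theta$. Choose $\theta$ outside the finitely many affine hyperplanes on which one of these values vanishes. For $A=0$, the value is $|M(0)|>0$.

We have arranged that $\mathrm{ev}_{X,\lambda}(Z_a)=0$ exactly for $a=a_1,\dots,a_L$.

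**Step 3: Taking the leading coefficient.** Fix nonzero real numbers $z_1,\dots,z_L$. For small real $t\neq0$, replace each $\tau_l$ by $\log(Y_l-t/z_l)+\pi\sqrt{-1}$. Then $Z_{a_l}$ evaluates to $t/z_l$, while all other denominators stay bounded away from zero.

By hypothesis, $U$ vanishes on substituting $\zeta_a=1/Z_a$. After clearing denominators this is an identity in $\mathcal R$, so it persists under the perturbed evaluation. Divide by the evaluated denominators again, multiply by $t^{2L-1}$, and let $t\to0$. Only monomials of degree $2L-1$ in $\zeta_{a_1},\dots,\zeta_{a_L}$ survive. We obtain a polynomial in $z_1,\dots,z_L$ that vanishes whenever all $z_l\ne0$, and hence is zero. Its coefficient of $z_1z_2^2\cdots z_L^2$ gives
$$\mathrm{ev}_{X,\lambda}(R)=0 .$$

Substitute (3) into (4), and define $R'$ from $R$ by replacing each $N_{a_l}$ with
$$N_{a_l}-Z_{a_l}y_0=\sum_{j\ne0}E^{A_l}_{lj}\,(y_j-y_0). \tag{5}$$
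Since $Z_{a_l}$ evaluates to zero, $R'$ also evaluates to zero. But $R'=\sum_{\gamma\in\Gamma'}b_\gamma e^\gamma$ with $b_\gamma\in\mathcal B^d$, so its value depends only on $X$ and $\lambda'$. Both were arbitrary. The functions $\lambda'\mapsto e^{\lambda'(\gamma)}$ are linearly independent, so every $b_\gamma$ vanishes identically.

**Step 4: Isolating one chain.** Expand $R'$ using (5). A term is indexed by $\sigma$ and by a choice of position $j(l)\ne0$ for each $l$. Associate with it the arcs
$$\sigma(l+1)\to\sigma(l)\quad(1\le l<L),\qquad l\to j(l)\quad(1\le l\le L).$$
One arc leaves position $1$, two leave each of $2,\dots,L$, and none leave the other positions. An arc $l\to j$ with $j\ne l$ contributes $y_l^\top A_ly_j$ to the exponent $\gamma$ of the term. Loops contribute only factors in $\mathcal B$.

Consider the term with $\sigma=\mathrm{id}$ and $j(l)=k(l)$. All its arcs point to earlier positions, so none is masked. Let $\gamma^*$ be its exponent. We claim that any term with exponent $\gamma^*$ has the same arcs, counted with multiplicity.

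We argue by induction on $l$. Suppose that the arcs leaving positions before $l$ agree with those of the chosen term. None of them enters $l$. So, for $j<l$, the part of the exponent pairing $y_l$ with $y_j$ is $c\,y_l^\top A_ly_j$, where $c$ is the number of arcs $l\to j$. Since $A_l\ne0$, the exponent determines each such $c$. These counts account for every arc leaving $l$, which proves the claim.

For $l\ge2$, the only positive position reached from $l$ is $l-1$. This forces $\sigma=\mathrm{id}$, and then $j(l)=k(l)$ for all $l$. So $b_{\gamma^*}$ comes from the chosen term alone. It equals $(-1)^{L-1}$ times the image of $\omega_L$ under (2), and it vanishes by Step 3. ∎

## C Proof that Stacking Is Free

*Proof of Theorem 3.2.* Suppose that $\omega\ne0$ and the last token of $C_n(\omega)$ vanishes. Since $C_n(1)=\mathrm{id}$, the tensor $\omega$ has positive degree. The bound on $n$ increases with $L$, so we may assume $\omega_L\ne0$. In particular $P\neq0$, and key-visibility implies that every matrix in $\mathcal S$ is nonzero.

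Set $k(2)=1$ if $L\ge2$, and $k(3)=2$ if $L\ge3$. Send the remaining indices to distinct negative positions. This needs $\max\{L-2,1\}$ negative positions, and the bound on $n$ provides them.

Fix $A_1,\dots,A_L\in\mathcal S$ and arbitrary vectors $y_j\in\mathbb R^d$. Apply Proposition B.1 at $x_j=\nu^{-1}(ty_j)$, using the local inverse of $\nu$ at zero. Divide by $t^{2L-1}$ and let $t\to0$. We find that
$$p_1\otimes\dots\otimes p_L\mapsto V_{A_L}(p_L)v_L\prod_{l=1}^{L-1}\bigl(y_{l+1}^\top A_{l+1}JV_{A_l}(p_l)\,v_l\bigr)$$
vanishes on $\omega_L$, where $v_l=y_{k(l)}-y_0$.

The $2L-1$ vectors $y_2,\dots,y_L,v_1,\dots,v_L$ can be prescribed independently. Indeed, take $y_0=y_2-v_3$ if $L\ge3$, and $y_0=0$ otherwise. Each remaining $v_l$ is then obtained by choosing $y_1$ or a vector at its own negative position. Therefore
$$\bigl(A_2JV_{A_1}\otimes\dots\otimes A_LJV_{A_{L-1}}\otimes V_{A_L}\bigr)(\omega_L)=0\quad\text{in }(\mathbb R^{d\times d})^{\otimes L} \tag{6}$$
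for all $A_1,\dots,A_L\in\mathcal S$.

Key-visibility says that, for each $B\in\mathcal S$, the maps $(BJV_A)_{A\in\mathcal S}$ are jointly injective on $P$. Joint injectivity is preserved by tensoring with an identity map. Fixing $A_2,\dots,A_L$ and varying $A_1$, we may thus replace the first factor in (6) by $\mathrm{id}_P$. Now $A_2$ occurs only in the second factor, and varying it replaces that factor by $\mathrm{id}_P$. Continue in this way, using the joint injectivity of the $V_A$ for the last factor. We obtain $\omega_L=0$, a contradiction.

Every nonzero $\omega$ therefore has $D_\omega\ne0$. So $T(P)\to\mathcal D$ is an isomorphism of algebras, and it induces an isomorphism of monads. The Lie subalgebra of $T(P)$ generated by $P$ is the free Lie algebra on $P$ (Reutenauer, 1993), which gives the last assertion. ∎

## D Proofs of the Limits of Freeness

*Proof of Theorem 4.2.* Let the two layers be given by $G_1$ and $G_2$, and put $S=\sum_j\psi(x_j)$. A *symbol* is a partial derivative $\partial^\alpha$ of a component of $G_1$, $G_2$ or $\psi$, regarded as a function of $(x,S)$. Give it weight $1+|\alpha|$. A *monomial* $\mu$ is a nonempty product of symbols, and we write $[\mu]=\sum_j\mu(x_j,S)$. An *expression* is a product
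$$\mu_0(x_i,S)\,[\mu_1]\cdots[\mu_k],\qquad k\ge0.$$
Weights add over all factors.

The derivative of a symbol $s(x_j,S)$ along the layer given by $G$ is
$$\sum_a(\partial_{x^a}s\cdot G^a)(x_j,S)+\sum_{a,b}(\partial_{S^b}s)(x_j,S)\,[\partial_{x^a}\psi^b\cdot G^a].$$
So differentiation sends an expression to a sum of expressions and raises weight by at most four. Each coordinate of a depth-$L$ circuit is therefore a linear combination of expressions of weight at most $4L$. The coefficients do not depend on $n$, $i$, $X$, $G_1$, $G_2$ or $\psi$.

Fix $z=0.9$. The number of symbols of a given weight grows polynomially, so $\sum_sz^{\mathrm{wt}(s)}<\infty$. If a set with positive integer weights has this property, so does its set of finite multisets, because $\prod_s(1-z^{\mathrm{wt}(s)})^{-1}$ converges. Applying this twice shows that the sum of $z^{\mathrm{wt}}$ over all expressions is finite. Hence there are $O(z^{-4L})=O(1.6^L)$ expressions of weight at most $4L$.

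By Witt's formula, the degree-$L$ part of the free Lie algebra on two generators has dimension $(1+o(1))2^L/L$ (Reutenauer, 1993). For large $L$, some nonzero Lie polynomial therefore has zero coefficient on every expression, in each of the $d$ coordinates. Its circuit vanishes. A Lie polynomial in vector fields is itself a vector field, whose components are its circuit, so it acts as zero.

The case $r=0$, $n=1$ covers arbitrary pairs of smooth vector fields on an open subset of $\mathbb R^d$. For the last assertion, take independent $p,q\in P$ and apply this case to the fields that they define on $\Omega\times\Omega^2\times\dots\times\Omega^N$. ∎

*Proof of Theorem 4.3.* Sufficiency follows from Theorem 3.2. Conversely, suppose that $A\in\mathcal S$ and $Au=0$ with $u\ne0$. Choose independent vectors $w,w'$ orthogonal to $u$. Let $p,q\in P_{\mathcal S}$ be the heads with score matrix $A$ and value matrices $uw^\top$ and $uw'^\top$. They are linearly independent.

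Both fields are tangent to each affine subspace
$$\{(x_1+s_1u,\dots,x_n+s_nu):s\in\mathbb R^n\}.$$
On it, the keys $A(x_j+s_ju)$ and the values are constant. The $i$th component of each field therefore depends only on $s_i$, so Lie brackets are computed separately on $n$ lines. The Lie polynomial of Theorem 4.2 for $d=1$, $r=0$ thus gives a nonzero element of $T(P_{\mathcal S})$ that acts as zero at every length. ∎

## E Proofs for Complete Transformer Stacks

Let $\Omega=\mathbb R^d\setminus\{0\}$, which is connected, and let $P=\mathbb R^H$. For $\eta\ge0$, let $f_h^\eta$ be the field $f_h$ with $\nu_\eta$ in place of $\nu_\varepsilon$. Write $C_n^\eta$ for the circuits of the resulting layer family on $\Omega$.

**Lemma E.1.** *For an anchored library and $n\ge L+2$, the last token of $C_n^0$ is injective on $T_{\le L}(P)$.*

*Proof.* We first check that $\nu_0(x)=\sqrt d\,x/|x|$ is admissible. Given distinct $\xi_1,\dots,\xi_m$, choose orthonormal vectors $u,u'$ such that the numbers $\xi_k^\top u$ are distinct. A linear relation among the $e^{\xi_k^\top\nu_0}$ restricts to the circle $u\cos z+u'\sin z$ and extends to complex $z$. At $z=s\sqrt{-1}$, the $k$th exponential has modulus $\exp(\sqrt d\,\xi_k^\top u\cosh s)$. These moduli grow at distinct rates as $s\to\infty$, so the relation is trivial.

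Suppose that a nonzero $\omega$ is in the kernel. As in Appendix C, we may assume that it has degree exactly $L\ge1$. Choose a word $h_1\cdots h_L$ with nonzero coefficient in $\omega_L$. Apply Proposition B.1 with $A_l=A^{(h_l)}$ and $k(l)=-1$ for all $l$. By the anchor condition, (2) vanishes on every other word. Writing $V_l=V_{h_l,A_l}\ne0$ and $v=y_{-1}-y_0$, we obtain
$$V_Lv\prod_{l=1}^{L-1}\bigl(y_{l+1}^\top A_{l+1}\nu_0'(x_l)V_lv\bigr)\equiv0 .$$
The factors are analytic on the connected set $\Omega^n$, so one of them vanishes identically.

The factor $V_Lv$ does not, because the possible vectors $v$ span $\mathbb R^d$. For any other factor, choose the tokens at $l+1$, $0$ and $-1$ so that $a=A_{l+1}^\top y_{l+1}$ and $b=V_lv$ are nonzero. For a unit vector $x_l=u$, the factor equals
$$\sqrt d\,\bigl(a^\top b-(a^\top u)(b^\top u)\bigr).$$
If this vanished for every unit $u$, taking $u\perp a$ would give $a^\top b=0$. Two hyperplanes would then cover the unit sphere, which is impossible. ∎

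*Proof of Theorem 5.1.* For $t>0$, put $B_h^t(X)=tB_h(X/t)$. Since $\nu_\varepsilon(x/t)=\nu_{\varepsilon t^2}(x)$, this is the block $B_h$ with $\varepsilon$ replaced by $\varepsilon t^2$ and both residual updates multiplied by $t$. It extends analytically to a neighbourhood of $\{0\}\times\Omega^n$ in the variables $(t,X)$, and
$$B_h^t(X)=X+tf_h^0(X)+O(t^2).$$

On germs of analytic functions along $\{0\}\times\Omega^n$, define
$$(K_h\varphi)(t,X)=\varphi(t,B_h^t(X)),\qquad \Delta_h=(K_h-1)/t .$$
These operators preserve analytic germs and commute with multiplication by $t$. The restriction of $\Delta_h\varphi$ to $t=0$ is the derivative of $\varphi(0,\cdot)$ along $f_h^0$. For $w=h_1\cdots h_\ell$, it follows that
$$K_{h_1}\cdots K_{h_\ell}(\mathrm{id})=tB_w(X/t)\quad(t>0),\qquad \Delta_{h_1}\cdots\Delta_{h_\ell}(\mathrm{id})\big|_{t=0}=C_n^0(e_{h_1}\otimes\dots\otimes e_{h_\ell}).$$

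Suppose that the last token of $\sum_{|w|\le L}c_wB_w$ vanishes, with the $c_w$ not all zero. The element
$$\omega=\sum_{w=h_1\cdots h_\ell}c_w\,(1+e_{h_1})\cdots(1+e_{h_\ell})\in T_{\le L}(P)$$
is nonzero, because the longest words with $c_w\ne0$ survive in its top degree. Let $\omega_m$ be its lowest nonzero homogeneous component. Substituting $K_h=1+t\Delta_h$ gives, for each $X\in\Omega^n$,
$$\sum_wc_w\,tB_w(X/t)=t^m\bigl(C_n^0(\omega_m)(X)+O(t)\bigr)\qquad(t\downarrow0).$$
So the last token of $C_n^0(\omega_m)$ vanishes, contradicting Lemma E.1. ∎

*Proof of Corollary 5.2.* We follow the signature-recovery argument of Glückstad et al. (2025), with the input scale as expansion parameter. Put $S_0(a)=1$ and
$$S_\ell(a)=\int_{0<s_1<\dots<s_\ell<1}a(s_1)\otimes\dots\otimes a(s_\ell)\,ds .$$
The map $X\mapsto t\Phi_a(X/t)$ is the time-one map of $\dot X=t\sum_ha_h(s)f_h^{\varepsilon t^2}(X)$. For fixed $X\in\Omega^n$ and small $t$, the trajectory stays in a compact subset of $\Omega^n$. There the derivatives of the fields of each order are bounded uniformly in $t$. Iterating the fundamental theorem of calculus gives
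$$t\Phi_a(X/t)=\sum_{\ell=0}^Lt^\ell\,C_n^{\varepsilon t^2}(S_\ell(a))(X)+O(t^{L+1}).$$

Suppose that $L$ is the least index with $S_L(a)\ne S_L(b)$. Subtract the two expansions at $n=L+2$, divide by $t^L$, and let $t\to0$. This gives $C_n^0(S_L(a)-S_L(b))=0$, contradicting Lemma E.1. Hence $S_\ell(a)=S_\ell(b)$ for every $\ell$.

Finally, apply the coordinate-sum functional to the first $k$ factors of $S_{k+1}(a)$. Since $\sum_ha_h=1$, the result is $\int_0^1\frac{s^k}{k!}\,a(s)\,ds$. Thus $a$ and $b$ have the same moments, and they agree almost everywhere. ∎
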